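# The Exact Constant in the Logarithmic Regret of Multisecretary and Online Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online linear program rations an endowment $n\beta\in\mathbb R^m$ among $n$ i.i.d. customers. Bray (2025) proved that its expected regret is $\Theta(\log n)$, with or without knowledge of the customer distribution, when valuations are continuous and all fluid shadow prices are positive. I determine the constant and drop the positivity assumption. With a known distribution, the optimal regret is $(\kappa+o(1))\log n$, where $\kappa=\frac12\operatorname{tr}(H_P^{-1}\Sigma_P)$. Here $H$ is the Hessian of the fluid dual, $\Sigma$ is the covariance of one period's consumption, and $P$ is the set of resources with a positive price. If the Hessian is Hölder continuous, the optimal regret is $\kappa\log n+O(1)$. With an unknown distribution, the locally minimax constant is exactly $2\kappa$. I also find the known-distribution regret along any sequence of endowments that approaches a degenerate one.

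*Keywords:* online linear program; multisecretary problem; sharp regret asymptotics; degeneracy; van Trees inequality

## 1 Introduction

An employer interviews $n$ applicants for $n\beta$ posts and must accept or decline each one on the spot. The employer's regret is the value of the best possible team minus the value of the team hired. Arlotto and Gurvich (2019) showed that the expected regret stays bounded when valuations take finitely many values. When valuations are uniform, it grows logarithmically (Lueker 1998, Bray 2025).

Bray extended the logarithmic rate to the online linear program of Li and Ye (2022), in which each customer requests a bundle of resources. He showed that the regret is $\Theta(\log n)$ whether the customer distribution is known or learned. Because the two rates agree, they cannot tell us what knowing the distribution is worth. Nor can they rank the several algorithms that now have logarithmic regret. Both questions depend on the constant.

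I compute this constant. Section 3 treats the uniform multisecretary problem, whose optimal regret is always within $2$ of $\frac12\beta(1-\beta)\log(n+1)$. Section 4 treats the general model. There the constant is an explicit number $\kappa$ when the distribution is known, and $2\kappa$ when it is not.

The factor of two has a simple explanation. With $t$ customers to come, the hindsight shadow price differs from the fluid price by a sampling error based on $t$ observations. A learner's estimate differs from it by an independent error based on $n-t$ observations. These errors cost about $\kappa/t$ and $\kappa/(n-t)$, and each sums to $\kappa\log n$. Most of the work lies in showing that no policy can avoid either cost, and that a binding resource with a zero price adds nothing to them.

## 2 Related Works

### 2.1 Primary Antecedents

The closest work is Bray (2025), whose model I adopt. His Theorems 1–3 establish the $\Theta(\log n)$ rate, improving the $O(\log n\log\log n)$ bound of Li and Ye (2022). He also shows that the offline shadow price is asymptotically normal with covariance $H^{-1}\Sigma H^{-1}$. Li and Ye used the van Trees inequality (Gill and Levit 1995) to derive an $\Omega(\log n)$ learning bound for one parametric example. I apply it to a nearly least favorable family around an arbitrary instance.

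I decompose the regret period by period, as Vera and Banerjee (2021) and Bray do. I measure each period against the fluid value, in the tradition of Jasin (2014) and Balseiro, Besbes, and Pizarro (2024). In a non-degenerate pricing model, Wang and Wang (2022) showed that re-solving is within $O(1)$ of the optimal policy. Exact logarithmic terms are known for online selection of an increasing subsequence, a fixed-capacity knapsack problem with value $\sqrt{2n}-\frac1{12}\log n+O(1)$ (Seksenbayev 2018; see also Gnedin and Seksenbayev 2019).

My contributions are:

- the exact regret constant with a known distribution;
- the exact constant with an unknown distribution;
- the removal of non-degeneracy from both results, by means of a slowly released safety stock; and
- a formula for the regret at nearly degenerate endowments.

### 2.2 Recent Developments

Ma et al. (2025) and Lyu (2026) obtain $O(\log n)$ regret with cheaper learning algorithms, under non-degeneracy conditions. For known distributions, Jiang, Ma, and Zhang (2025) obtain $O(\log n)$ without non-degeneracy, assuming second-order growth at every inventory level. Chen and Wang (2025) obtain $O(\log^2n)$ for the certainty-equivalent policy under conditions on the distribution alone. None of these results identifies the optimal constant.

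I retain Bray's local curvature assumption, which makes the fluid price unique. Some such assumption is needed. Without it, the regret can be of order $\log^2n$ (Zhang 2026a) or polynomial (Besbes, Kanoria, and Kumar 2024; Zhang 2026b). Besbes et al. and Jiang et al. also modify re-solving near degenerate states, and my safety stock is in that spirit.

## 3 Multisecretary Problem

This section shows the known-distribution argument in its simplest form. Section 4 does not depend on it.

### 3.1 Setup

Valuations are uniform on $[0,1]$, and there are $n\beta\in\{0,\dots,n\}$ posts. Periods count down from $n$ to $1$, and $tb_t$ posts are open at the start of period $t$. Consider a threshold policy that keeps $b_t\in[0,1]$, as the optimal policy does. Let $x_t$ be its decision and $q_t$ its conditional hiring probability. Completing the square in Bray's formula for the myopic regret (his Section 3.2) gives

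$$\mathrm{Reg}_n=L+\sum_{t=1}^n\frac{E[b_t(1-b_t)]}{2(t+1)},\qquad L=\frac12\sum_{t=1}^nE(q_t-b_t)^2.\tag{1}$$

**Proposition 1.** *Let $\kappa=\beta(1-\beta)/2$. For every $n$, the optimal expected regret lies between $\kappa\log(n+1)-2$ and $\kappa\log(n+1)$.*

At $\beta=1/2$, Bray's bounds place the coefficient of $\log n$ between $15/512$ and $1/8$. The latter is the true value.

### 3.2 Upper Bound

Note that $b_{t-1}-b_t=(b_t-x_t)/(t-1)$. If $q_t=b_t$, then $L=0$ and $b_t$ is a martingale. Jensen's inequality bounds (1) by $\kappa\sum_{t\le n}1/(t+1)\le\kappa\log(n+1)$.

### 3.3 Lower Bound

A policy can shrink the sum in (1) by steering $b_t$, but it pays for the steering through $L$. Write $b_t-x_t=(b_t-q_t)+(q_t-x_t)$. Apply Cauchy–Schwarz to the first part and martingale orthogonality to the second. Since $\sum_{s\ge t}s^{-2}\le2/t$,

$$E|b_t-\beta|\le(\sqrt{2L}+1/2)\sqrt{2/t}.$$

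The map $b\mapsto b(1-b)$ is 1-Lipschitz on $[0,1]$, and $\sum_t1/((t+1)\sqrt t)\le2$. Hence

$$\mathrm{Reg}_n\ge\kappa(\log(n+1)-1)+L-2\sqrt L-1/\sqrt2.$$

The proposition follows from $L-2\sqrt L\ge-1$ and $\kappa\le1/8$.

## 4 Online Linear Programming Problem

### 4.1 Model

Customer $t=n,\dots,1$ offers utility $u_t$ for bundle $a_t$. The inventory at the start of period $t$ is $tb_t$, with $b_n=\beta$. A policy chooses $x_t\in\{0,1\}$ subject to $x_ta_t\le tb_t$, using customers $n,\dots,t$ and an independent random seed. It collects $v_n=\sum_tu_tx_t$. Let $V_n$ be the value of the best feasible selection in hindsight. The policy's regret is $\mathrm{Reg}_n=E(V_n-v_n)$.

**Assumption 1.** The pairs $(u_t,a_t)$ are i.i.d. copies of $(u,a)\sim\mu$, with $u\ge0$, $Eu<\infty$, and $a\in[0,1]^m$. Also $\beta>0$.

For prices $y\ge0$ and budgets $b\ge0$, define

$$\Delta(y)=u-a'y,\qquad \chi(y)=\mathbf 1\{\Delta(y)>0\},$$

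$$f(y)=E\Delta(y)^+,\qquad g(y)=E[a\chi(y)],\qquad \phi(b)=\inf_{y\ge0}\{b'y+f(y)\}.$$

Thus $g$ is the mean consumption and $\phi$ is the fluid value per period. A subscript $t$ on $\Delta$ or $\chi$ refers to customer $t$.

**Assumption 2.** The function $\beta'y+f(y)$ has a minimizer $y^*$ over $\mathbb R^m_+$ such that $g$ is continuously differentiable on a neighborhood of $y^*$ in $\mathbb R^m_+$ and $H=-\nabla g(y^*)$ is nonsingular. Derivatives on the boundary are one-sided.

Up to the choice of resource units, these are Bray's assumptions without his Assumption 5, which requires $y^*>0$. In particular, a resource may bind in the fluid limit and yet have a zero price. I call this case *degenerate*.

Let $P=\{j:y^*_j>0\}$, $Q=[m]\setminus P$, and $\Sigma=\operatorname{Cov}(a\chi(y^*))$. For $S\subseteq[m]$, let $H_S$ and $\Sigma_S$ denote principal submatrices, and set

$$\kappa(S)=\tfrac12\operatorname{tr}(H_S^{-1}\Sigma_S),\qquad\kappa(\emptyset)=0,\qquad\kappa=\kappa(P).$$

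The error terms depend on the continuity of $H(y)=-\nabla g(y)$. Fix a bounded, continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega(r)\ge\min(r,1)$, such that $\|H(y)-H\|\le\omega(\|y-y^*\|)$ near $y^*$. Put

$$\Omega_n=\sum_{t=1}^n\frac{\omega(t^{-1/4})}{t}.$$

We always have $\Omega_n=o(\log n)$. If $H(\cdot)$ is Hölder continuous, we can take $\Omega_n=O(1)$.

**Theorem 1.** *Every policy, even one that knows $\mu$, has $\mathrm{Reg}_n\ge\kappa\log n-O(\Omega_n)$. Algorithm 1, which knows $\mu$, has $\mathrm{Reg}_n\le\kappa\log n+O(\Omega_n)$.*

**Theorem 2.** *Algorithm 2, which knows only $n$ and $\beta$, has $\mathrm{Reg}_n\le2\kappa\log n+O(\Omega_n)$.*

No matching lower bound can hold at a single distribution, because a policy might guess it. But one holds in every neighborhood.

**Theorem 3.** *Suppose $P\neq\emptyset$. Then $\kappa>0$. For every $\epsilon>0$, there are a closed ball $\Theta\subset\mathbb R^m$ and distributions $\{\mu_\theta\}_{\theta\in\Theta}$ that satisfy both assumptions, with $|d\mu_\theta/d\mu-1|\le\epsilon$ and $|\kappa_\theta-\kappa|\le\epsilon$, such that the following hold.*

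1. *Every sequence of policies that do not depend on $\theta$ has $\liminf_n\sup_\theta\mathrm{Reg}_n(\theta)/\log n\ge2\kappa-\epsilon$.*
2. *Every such sequence has $\limsup_n\mathrm{Reg}_n(\theta)/\log n\ge2\kappa-\epsilon$ for all $\theta$ outside a meager set.*
3. *Algorithm 2 has $\limsup_n\sup_\theta\mathrm{Reg}_n(\theta)/\log n\le2\kappa+\epsilon$.*

The constant $\kappa(P)$ jumps when a price reaches zero. The last theorem describes the transition: a resource counts in period $t$ only if its price exceeds $1/\sqrt t$.

**Theorem 4.** *Let the endowment be $n\beta_n$, where $\beta_n\to\beta$. Let $y^\circ$ be the fluid price at $\beta_n$, and let $S_t=\{j:y^\circ_j>t^{-1/2}\}$. When $\mu$ is known, the optimal regret is*

$$\sum_{t=1}^n\frac{\kappa(S_t)}t+o(\log n).$$

**Corollary 1.** *If $y^*>0$, the certainty-equivalent policy satisfies the upper bound of Theorem 1, and Li and Ye's re-solving policy satisfies that of Theorem 2. (These are Bray's Algorithms 2 and 3.)*

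**Example 1.** In a multisecretary problem whose valuation density $h$ is positive and continuous near the $(1-\beta)$-quantile $y^*$, we have $\kappa=\beta(1-\beta)/(2h(y^*))$. In a knapsack problem with unit rewards, uniform sizes, and $\beta<1/2$, we have $\kappa=1/6-\sqrt{2\beta}/8$.

**Example 2.** Chen and Wang (2025) discuss the degenerate instance in which $\beta=1$, $a$ is uniform on $\{1/2,3/2\}$, and $u$ is independent and uniform on $[0,1]$. Their theorem bounds the certainty-equivalent policy's regret by $O(\log^2n)$. Here $P=\emptyset$ and $g$ is affine near zero, so Algorithms 1 and 2 both have *bounded* regret.

### 4.2 Dual Convergence Results

Proofs omitted from the rest of this section are in the appendix.

Since $-g$ is a subgradient of the convex function $f$, the Hessian of $f$ near $y^*$ is $H(y)$, and $H$ is positive definite. Fix $\lambda>0$ and $\rho\in(0,1]$, with $\rho<y^*_j$ for $j\in P$, such that $H(y)$ is continuous, obeys the $\omega$ bound, and satisfies $H(y)\succeq\lambda I$ on

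$$U=\{y\ge0:\|y-y^*\|_\infty\le\rho\}.$$

The letter $C$ denotes constants that depend only on $m,\beta,\rho,\lambda,\omega$, and upper bounds on $\|H\|$ and $Eu$. Unmarked norms are Euclidean, and $|w|_S^2=w_S'H_S^{-1}w_S$. The vector of ones is $\iota$, and $\iota_Q$ is the indicator vector of $Q$. The expectation $E_t$ conditions on the seed and on customers $n,\dots,t+1$.

The following distance from $\beta$ ignores surpluses of unpriced resources:

$$d(b)=\max\Big\{\max_{j\in P}|b_j-\beta_j|,\ \max_{j\in Q}(\beta_j-b_j)^+\Big\}.$$

Set $\delta=\min\{1,\ \min_j\beta_j/4,\ \lambda\rho/(8\sqrt m)\}$ and $t_0=\lceil1/\delta\rceil$.

Two kinds of loss will appear. The *decision loss* at price $y$ is

$$\ell_t(y)=f(y)-E_t[\Delta_t(y)x_t]=E_t\big[|\Delta_t(y)|\,|x_t-\chi_t(y)|\big].$$

When $x_t=\chi_t(p)$, it equals $B(p,y)=f(y)-f(p)+g(p)'(y-p)$. The *curvature loss* is

$$D(b,w)=\phi(b)+w'y^b-\phi(b+w),$$

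where $y^b$ minimizes $b'y+f(y)$ over $y\ge0$.

**Lemma 1.** *Suppose $d(b)\le2\delta$ and $d(b+w)\le2\delta$.*

*(a) The price $y^b$ is unique, with $\|y^b-y^*\|\le\min(Cd(b),\rho/4)$ and $\|y^{b+w}-y^b\|\le\|w\|/\lambda$. The slack $b-g(y^b)$ is nonnegative and vanishes on the support of $y^b$, which contains $P$.*

*(b) $0\le D(b,w)\le\|w\|^2/\lambda$.*

*(c) If $y^b$ and $y^{b+w}$ both have support $S$, then $\big|D(b,w)-\frac12|w|_S^2\big|\le C\omega(d(b)+\|w\|)\|w\|^2$.*

I will often use the *relaxation* that deletes the constraints in $Q$. It satisfies both assumptions with the same $\kappa,\rho,\lambda,\omega$, and the same $\delta$ serves for it. All of its fluid prices are positive, and every feasible policy remains feasible in it.

Next, let $\hat f_s$ and $\hat g_s$ be the empirical versions of $f$ and $g$, computed from the first $s$ customers. Let $\hat y_s(b;S)$ be the least-norm minimizer of $b'y+\hat f_s(y)$ over the $y\ge0$ that vanish outside $S$. Write $\hat y_s(b)=\hat y_s(b;[m])$, and put

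$$\zeta_s=\sup_{y\ge0}\|\hat g_s(y)-g(y)\|,\qquad\hat P_s=\{j:\hat y_s(\beta)_j>s^{-1/4}\},\qquad \hat Q_s=[m]\setminus\hat P_s.$$

**Proposition 2.** *We have $\|\zeta_s\|_{L^8}\le C/\sqrt s$. There are events $\mathcal E_s$ with $\Pr(\mathcal E_s^c)\le C/s^2$, and random variables $Y_s\ge0$ with $\sum_{s\le n}EY_s\le\kappa\log n+C\Omega_n$, such that the following hold on $\mathcal E_s$.*

*(a) $\|\hat y_s(b)-y^b\|\le\zeta_s/\lambda$ whenever $d(b)\le\delta$.*

*(b) $\hat P_s=P$ and $\|\hat y_s(\beta;P)-y^*\|\le\zeta_s/\lambda$.*

*(c) $B(\hat y_s(\beta;P),y^*)\le Y_s$. If $P=[m]$, then $B(\hat y_s(b),y^b)\le Y_s$ whenever $d(b)\le s^{-1/4}$.*

The next result lets me replace the hindsight benchmark with the fluid one.

**Proposition 3.** *If the endowment is $nb$ with $d(b)\le\delta$, then $0\le n\phi(b)-EV_n\le C$.*

### 4.3 Upper Bound with Known Distribution

By Lemma 1(c), a period costs about $\kappa(S)/t$ when $S$ is the set of currently priced resources. The task is therefore to keep the resources in $Q$ unpriced. I do so by hiding a safety stock $z_t$ and pricing the visible budget $c_t$, where

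$$z_t=(nt)^{1/4}\iota_Q,\qquad c_t=b_t-z_t/t.$$

Hiding $\sqrt n$ units of an unpriced resource costs only $O(1)$. Releasing them raises $c_t$ by order $n^{1/4}t^{-3/4}$, which outruns the $t^{-1/2}$ noise once $t\ll n$.

> **Algorithm 1.** For $t=n,\dots,1$:
> 1. Set $p_t=y^{c_t}$.
> 2. Set $x_t=\chi_t(p_t)\mathbf 1\{a_t\le tb_t\}$.

In both algorithms, take the least-norm minimizer, and take $p_t=0$ if the budget being priced has a nonpositive entry.

The following lemma covers any policy that applies step 2 with prices $p_t\ge0$ chosen before period $t$. Define

$$\tau=\max\{t\le n:t\le t_0\text{ or }d(c_t)>\delta\},\qquad y_t=y^{c_t},\qquad\varepsilon_t=\mathbf 1\{t>\tau\}\min(\|p_t-y_t\|,1).$$

**Lemma 2.** *If $\|\varepsilon_t\|_{L^4}\le C/\sqrt{n-t+1}$ for all $t$, then*

$$\mathrm{Reg}_n\le\kappa\log n+E\sum_{t>\tau}B(p_t,y_t)+C\Omega_n.$$

Algorithm 1 has $p_t=y_t$ for $t>\tau$, so the upper bound of Theorem 1 follows.

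### 4.4 Upper Bound with Unknown Distribution

A learner must also avoid paying to estimate prices that are zero. Algorithm 2 rounds small estimates down to zero, in the manner of Hodges' estimator.

> **Algorithm 2.** For $t=n,\dots,1$, with $s=n-t$:
> 1. If $t=n$, set $p_t=0$. If $n/2<t<n$, set $p_t=\hat y_s(\beta;\hat P_s)$. If $t\le n/2$, set $p_t=\hat y_s\big(b_t-(nt)^{1/4}\iota_{\hat Q_s}/t\big)$.
> 2. Set $x_t=\chi_t(p_t)\mathbf 1\{a_t\le tb_t\}$.

**Lemma 3.** *Algorithm 2 satisfies the hypothesis of Lemma 2, and $E\sum_{t>\tau}B(p_t,y_t)\le\kappa\log n+C\Omega_n$. If $P=[m]$, the same holds for the prices $p_t=\hat y_{n-t}(b_t)$.*

Lemmas 2 and 3 prove Theorem 2. They also prove Corollary 1, because the safety stock vanishes when $P=[m]$.

### 4.5 Lower Bound with Known Distribution

As in Section 3.3, a policy with total decision loss $L$ can move $b_t$ only by about $\sqrt{(1+L)/t}$. This saves at most $C\log(1+L)+C\Omega_n$ of curvature loss, so large deviations do not pay. I state the result for a general starting point, which the next subsection needs.

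**Lemma 4.** *Suppose $N$ periods remain, the inventory is $Nb$, and $r=\|(b-\beta)_P\|_\infty\le\delta$. Then every policy has*

$$Ev_N\le N\big(b'y^*+f(y^*)\big)-\big(\kappa-C\omega(r)\big)\log N+C\Omega_N.$$

Taking $N=n$ and $b=\beta$, and applying Proposition 3, gives the lower bound of Theorem 1.

### 4.6 Lower Bound with Unknown Distribution

I tilt $\mu$ only on customers who are far from the margin. This preserves the Hessian and acts like an unknown shift of the budget. Any decision rule, whether or not it uses prices, then implies an estimate of that shift. Let $y_\theta$, $f_\theta$, and $\ell^\theta_t$ be the versions of $y^*$, $f$, and $\ell_t$ under $\mu_\theta$.

**Lemma 5.** *Suppose $P\ne\emptyset$. Then $\kappa>0$. For every $\epsilon>0$, there are a closed ball $\Theta$ and distributions $\{\mu_\theta\}_{\theta\in\Theta}$ with the following properties.*

*(a) The density $d\mu_\theta/d\mu$ is affine in $\theta$ and within $\epsilon$ of one, and $|\kappa_\theta-\kappa|\le\epsilon$. The assumptions hold with constants and a modulus $\omega$ common to all $\theta$.*

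*(b) Every open ball in $\Theta$ carries a probability density $\nu$, with a constant $C_\nu>0$, such that all policies that do not depend on $\theta$ satisfy, for all $t\le n$,*

$$\int E_\theta\ell_t^\theta(y_\theta)\,\nu(\theta)\,d\theta\ge\frac{\kappa-\epsilon}{n-t+C_\nu}.$$

*Proof of Theorem 3.* Apply Lemma 5 with $\epsilon/3$, and let $N=n-\lfloor n/\log n\rfloor$. The definition of the decision loss gives

$$E_\theta\sum_{t>N}u_tx_t=\sum_{t>N}\big(f_\theta(y_\theta)-E_\theta\ell_t^\theta(y_\theta)\big)+y_\theta'E_\theta(n\beta-Nb_N).$$

On every path, $\|b_N-\beta\|=O(1/\log n)$. Condition on the first $n-N$ customers, and bound the remaining reward with Lemma 4. Adding the two parts and applying Proposition 3 yields

$$\mathrm{Reg}_n(\theta)\ge\sum_{t>N}E_\theta\ell^\theta_t(y_\theta)+(\kappa_\theta-o(1))\log n,$$

uniformly in $\theta$ and the policy. Hence each density $\nu$ in Lemma 5(b) satisfies

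$$\liminf_n\frac1{\log n}\int\mathrm{Reg}_n(\theta)\,\nu(\theta)\,d\theta\ge2\kappa-\frac{2\epsilon}3.\tag{2}$$

This proves part 1.

For part 2, note that $\mathrm{Reg}_n(\theta)$ is a polynomial in $\theta$. So the sets

$$F_k=\{\theta:\mathrm{Reg}_n(\theta)\le(2\kappa-\epsilon)\log n\text{ for all }n\ge k\}$$

are closed. By (2), none contains a ball, so their union is meager.

Part 3 follows from Theorem 2, whose constants are uniform in $\theta$ by Lemma 5(a). ∎

## 5 Conclusion

Not knowing the future costs $\kappa\log n$, and not knowing the distribution costs the same amount again. The first cost accrues near the end of the horizon and the second near the beginning. Only resources with positive prices contribute to either.

Some questions remain open. Theorems 3 and 4 identify only leading terms, and Theorem 4 assumes a known distribution. The method also needs a unique fluid price, so it does not give the constant in the $\log^2n$ regime.

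## Appendix of Proofs

### Five elementary facts

By concavity, $\omega$ is subadditive and $\omega(Cr)\le C\omega(r)$ for $C\ge1$. I use these properties and Jensen's inequality without comment.

**(F1)** *If $p,y\ge0$, $\|y-y^*\|\le\rho/2$, and $\eta=\min(\|p-y\|,1)$, then $E[\|a\|\,|\chi(p)-\chi(y)|]\le C\eta$ and $B(p,y)\le C\eta^2$.*

For $p\in U$, the first quantity is at most $\iota'(g(p\wedge y)-g(p\vee y))$, and Taylor's theorem bounds the second. For $p\notin U$, we have $\eta\ge\rho/2$, and both quantities are bounded.

**(F2)** *If $p,y\in U$ lie within $r$ of $y^*$, then $|B(p,y)-\frac12(p-y)'H(p-y)|\le\omega(r)\|p-y\|^2$.*

This is Taylor's theorem.

**(F3)** *For every decision $x_t$, set $S$, and price $y\in U$ chosen before period $t$,*

$$\Big|\tfrac12E_t|g(y)-a_tx_t|_S^2-\kappa(S)\Big|\le C\|y-y^*\|+C\sum_{j\in S}E_t\big[a_{tj}|x_t-\chi_t(y)|\big].$$

Indeed, $\kappa(S)=\frac12E|g(y^*)-a\chi(y^*)|_S^2$, and a quadratic form is Lipschitz on bounded sets. Now use (F1).

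**(F4)** *If $\eta>0$ and $y\pm\eta e_j\in U$, then $E_t[a_{tj}|x_t-\chi_t(y)|]\le C\eta+\ell_t(y)/\eta$.*

Customers with $|\Delta_t(y)|<\eta a_{tj}$ contribute at most $g_j(y-\eta e_j)-g_j(y+\eta e_j)\le C\eta$. All others have $a_{tj}\le|\Delta_t(y)|/\eta$.

**(F5)** *Let $\bar y$ minimize $b'y+f(y)$ over $y\ge0$, with $\|\bar y-y^*\|\le\rho/2$. Let $\Psi$ be continuous and convex on $\mathbb R^m_+$. Suppose that at each $y\in U$ it has a subgradient $G(y)$ within $\eta<\lambda\rho/2$ of $b-g(y)$. Then $\Psi$ has a minimizer, and all its minimizers lie within $\eta/\lambda$ of $\bar y$.*

Optimality of $\bar y$ and strong convexity give $(y-\bar y)'(b-g(y))\ge\lambda\|y-\bar y\|^2$ on $U$. So $(y-\bar y)'G(y)>0$ when $\eta/\lambda<\|y-\bar y\|\le\rho/2$. By convexity, $\Psi$ strictly increases along every feasible ray from $\bar y$ beyond distance $\eta/\lambda$.

### Proof of Lemma 1

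(a) Let $\bar b$ equal $\beta$ on $P$ and $b\vee\beta$ on $Q$. Then $y^*$ is optimal for $\bar b$, and $\|b-\bar b\|\le\sqrt m\,d(b)\le\lambda\rho/4$. So (F5) gives the existence of $y^b$ and the first bound. Applying (F5) at $y^b$ with $\eta=0$ gives uniqueness. Applying it with $\eta=\|w\|$ gives the Lipschitz bound when $\|w\|<\lambda\rho/2$; otherwise that bound follows from the first. The claims about slack are the optimality conditions.

(b) Testing $y^b$ at $b+w$ gives $D\ge0$. Testing $y^{b+w}$ at $b$ gives $D\le w'(y^b-y^{b+w})$.

(c) Let $h=y^{b+w}-y^b$, which vanishes outside $S$. On $S$ we have $g(y^b)=b$ and $g(y^{b+w})=b+w$. Hence $D(b,w)=B(y^{b+w},y^b)$ and $\|H_Sh_S+w_S\|\le C\omega(d(b)+\|w\|)\|w\|$. Apply (F2). ∎

### Proof of Proposition 2

I use the following maximal inequality (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Let $\mathcal F$ be a pointwise measurable VC-subgraph class with envelope $F$, let $\mu_s$ be the empirical measure of $s$ i.i.d. draws, and let $q\ge2$. Then

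$$\Big\|\sup_{h\in\mathcal F}|(\mu_s-\mu)h|\Big\|_{L^q}\le K\|F\|_{L^q}/\sqrt s,$$

where $K$ depends only on $q$ and the VC index.

The functions $a_j\chi(y)$ are half-space indicators multiplied by a fixed function. They form a VC-subgraph class, as do the functions $a_j(\chi(y)-\chi(y^*))$ (ibid., Lemma 2.6.18). Approximating $y$ from above by rationals shows pointwise measurability. Hence $\|\zeta_s\|_{L^8}\le C/\sqrt s$.

For $s$ above a large constant, let $\mathcal E_s=\{\zeta_s\le\lambda s^{-1/4}/2\}$. For smaller $s$, let $\mathcal E_s=\emptyset$ and $Y_s=0$. Markov's inequality gives $\Pr(\mathcal E_s^c)\le C/s^2$.

Part (a) is (F5). It implies $\|\hat y_s(\beta)-y^*\|\le s^{-1/4}/2$, so $\hat P_s=P$. The rest of (b) is (a) applied to the relaxation.

Part (c) is trivial if $P=\emptyset$. Otherwise its first claim is its second claim applied to the relaxation, so assume $P=[m]$. The argument is a linearization in the style of Bahadur (1966).

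On $\mathcal E_s$, both $p=\hat y_s(b)$ and $y^b$ lie within $r=Cs^{-1/4}$ of $y^*$. Define

$$\xi_s=\hat g_s(y^*)-g(y^*),\qquad O_s=\sup_{\|y-y^*\|<2r}\|\hat g_s(y)-g(y)-\xi_s\|.$$

The $j$th class underlying $O_s$ has envelope $a_j(\chi(y^*-2r\iota)-\chi(y^*+2r\iota))$, whose second moment is at most $Cr$. So $EO_s^2\le Cr/s$.

Since $p>0$ is a minimizer, the subgradient inequality gives $\hat g_{s,j}(p+\eta e_j)\le b_j\le\hat g_{s,j}(p-\eta e_j)$ for small $\eta>0$. Letting $\eta\downarrow0$ yields $\|g(p)+\xi_s-b\|_\infty\le O_s$. Since $b=g(y^b)$, part (a) gives

$$\|H(p-y^b)-\xi_s\|\le C(O_s+\omega(r)\zeta_s).$$

By (F2), $B(p,y^b)$ is therefore at most

$$Y_s=\tfrac12\big(|\xi_s|_P+CO_s+C\omega(r)\zeta_s\big)^2+C\omega(r)\zeta_s^2.$$

Finally, $E|\xi_s|_P^2=2\kappa/s$. Hence $EY_s\le\kappa/s+C(s^{-1/8}+\omega(s^{-1/4}))/s$, which sums as claimed. ∎

### Proof of Proposition 3

Let $\Lambda(y)=b'y+\hat f_n(y)$, let $p=\hat y_n(b)$, and let $\bar u$ be the average utility. By duality, the fractional hindsight program has value $n\Lambda(p)$. So $EV_n\le nE\Lambda(y^b)=n\phi(b)$.

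A basic optimal solution serves at most $m$ customers fractionally, and each of them has $u_t=a_t'p\le\|p\|_1$. Also $b'p\le\Lambda(0)=\bar u$, so $E\|p\|_1\le C$. Rounding down gives $EV_n\ge nE\Lambda(p)-C$.

It remains to show that $E[\Lambda(y^b)-\Lambda(p)]\le C/n$. The subgradient inequality and the optimality conditions for $y^b$ give

$$\Lambda(y^b)-\Lambda(p)\le(b-\hat g_n(y^b))'(y^b-p)\le(g(y^b)-\hat g_n(y^b))'(y^b-p).$$

If $\zeta_n\le\lambda\rho/4$, this is at most $\zeta_n^2/\lambda$ by (F5). Otherwise, use $\Lambda(y^b)-\Lambda(p)\le\Lambda(y^b)\le Eu+\bar u$. This second case has probability at most $C/n$. Deleting one customer lowers $\zeta_n$ by at most $\sqrt m/n$. So for large $n$, symmetry and independence give

$$E[\bar u\,\mathbf 1\{\zeta_n>\lambda\rho/4\}]\le Eu\cdot\Pr(\zeta_{n-1}>\lambda\rho/8)\le C/n.\qquad∎$$

### Proof of Lemma 2

We may assume that $n$ is large. Steps 1–3 use only three properties of the safety stock: $z_t$ is nonnegative and nondecreasing in $t$, it vanishes on $P$, and $d(c_n)\le\delta/2$. Note that the event $\{t>\tau\}$ is known before period $t$.

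*Step 1: one period.* For $t>\tau$ we have $tb_t\ge tc_t\ge\iota$, so $x_t=\chi_t(p_t)$. Let $w_t=(g(y_t)-a_tx_t)/(t-1)$, and note that $\|w_t\|_\infty\le\delta$. Then

$$c_{t-1}=c_t+w_t+\frac{(c_t-g(y_t))+(z_t-z_{t-1})}{t-1}.\tag{3}$$

Both terms in the numerator are nonnegative and vanish on $P$. Since $\phi$ is nondecreasing, $\phi(c_{t-1})\ge\phi(c_t)+y_t'w_t-D(c_t,w_t)$. Combining this with $\phi(c_t)=y_t'g(y_t)+f(y_t)$ gives

$$t\phi(c_t)-E_t[u_tx_t+(t-1)\phi(c_{t-1})]\le B(p_t,y_t)+(t-1)E_tD(c_t,w_t).\tag{4}$$

*Step 2: the inventory path.* Define

$$W_t=\sum_{s>t}\mathbf 1\{s>\tau\}w_s,\qquad\gamma_t=\sum_{s>t}\frac{z_s-z_{s-1}}{s-1}.$$

For $t\ge\tau$, line (3) gives

$$c_t\ge c_n+W_t+\gamma_t,\quad\text{with equality on }P.\tag{5}$$

In particular, $d(c_t)\le d(c_n)+\|W_t\|$.

The increments of $W$ are bounded by $C/s$. By (F1), their conditional means are bounded by $C\varepsilon_s/s$. The inequalities of Burkholder and Minkowski give

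$$\|W_t\|_{L^4}\le\frac C{\sqrt t}+\sum_{s=t+1}^n\frac C{s\sqrt{n-s+1}}\le\frac C{\sqrt t}.\tag{6}$$

For the last step, split the sum at $n/2$.

If $\tau\ge t>t_0$, then $\|W_t\|=\|W_\tau\|>\delta/2$. So $\Pr(\tau\ge t)\le C/t^2$, and $E\tau\le C$. Summing (4) over $t>\tau$ and using $\phi\le Eu$ yields

$$n\phi(c_n)-Ev_n\le E\sum_{t>\tau}\big[B(p_t,y_t)+(t-1)E_tD(c_t,w_t)\big]+C.\tag{7}$$

*Step 3: the curvature loss.* By Lemma 1(b), we always have $(t-1)E_tD(c_t,w_t)\le C/t$. Call a period $t>\tau$ *$S$-stable* if $y^{c_t}$ and $y^{c_t+w_t}$ have support $S$ for every possible value of $w_t$. In such a period, Lemma 1(c), (F1), and (F3) give

$$(t-1)E_tD(c_t,w_t)\le\frac{\kappa(S)+C\omega(d(c_n)+\|W_t\|+1/t)+C\varepsilon_t}{t}.\tag{8}$$

*Step 4: most periods are $P$-stable.* Now take $z_t=(nt)^{1/4}\iota_Q$, so that $c_n=\beta-\iota_Q/\sqrt n$. For $j\in Q$ and $\tau<t\le n/2$,

$$\gamma_{tj}\ge\frac{z_{2t,j}-z_{t,j}}{2t}\ge\frac{n^{1/4}t^{-3/4}}{11}.$$

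Let $b\in\{c_t,c_t+w_t\}$. By (5), Lemma 1(a), and $g(y^*)\le\beta$,

$$b_j-g_j(y^b)\ge\gamma_{tj}-C(\|W_t\|+t^{-1/2}).$$

A resource with positive slack has a zero price. So (6) and Markov's inequality give

$$\Pr(t>\tau\text{ and }t\text{ is not }P\text{-stable})\le C\sqrt{t/n}.$$

This bound is trivial for $t>n/2$.

Unstable periods thus contribute at most $C\sum_t(nt)^{-1/2}\le C$ of curvature loss to (7). By (6) and (8), stable periods contribute at most $\kappa\log n+C\Omega_n$. Finally, $\iota_Q'y^*=0$, so

$$n\phi(\beta)-n\phi(c_n)=nD(\beta,-\iota_Q/\sqrt n)\le C.$$

Since $EV_n\le n\phi(\beta)$, the lemma follows. ∎

### Proof of Lemma 3

Write $s=n-t$. The period $s=0$ costs at most $C$, so let $s\ge1$.

Suppose $\tau<t\le n/2$. On $\mathcal E_s$ we have $p_t=\hat y_s(c_t)$. Hence $\varepsilon_t\le\zeta_s/\lambda+\mathbf 1_{\mathcal E_s^c}$, whose $L^4$ norm is at most $C/\sqrt s$. By (F1), these periods contribute at most $C\sum_{n/2\le s\le n}1/s\le C$ to the sum.

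Suppose $t>n/2$, and let $\varepsilon_t^*=\min(\|p_t-y^*\|,1)$. Proposition 2(b) gives $\|\varepsilon_t^*\|_{L^4}\le C/\sqrt s$. For $t>\tau$,

$$tb_t=t\beta+s(\beta-g(y^*))+Z_t,\qquad Z_t=\sum_{i>t}\big(g(y^*)-a_i\chi_i(p_i)\big).$$

The vector $\beta-g(y^*)$ is nonnegative and vanishes on $P$, so $d(c_t)\le(\|Z_t\|+\sqrt n)/t$. The summands of $Z_t$ are bounded and have conditional means of size at most $C\varepsilon_i^*$, so $\|Z_t\|_{L^4}\le C\sqrt n$. Therefore

$$\big\|\mathbf 1\{t>\tau\}(y_t-y^*)\big\|_{L^4}\le C/\sqrt n.$$

The triangle inequality now verifies the hypothesis of Lemma 2. Moreover,

$$B(p_t,y_t)=B(p_t,y^*)+B(y^*,y_t)+(g(p_t)-g(y^*))'(y_t-y^*).$$

On $\{t>\tau\}$, the last two terms have expectation at most $C/\sqrt{ns}$, which sums to a constant. By Proposition 2(c), the first has expectation at most $EY_s+C/s^2$. This proves the claim for Algorithm 2.

Now let $P=[m]$ and $p_t=\hat y_s(b_t)$, so that $c_t=b_t$. Then $\varepsilon_t\le\zeta_s/\lambda+\mathbf 1_{\mathcal E_s^c}$ in every period. So the hypothesis holds, and periods $t\le n/2$ again contribute at most $C$. For $t>\max(\tau,n/2)$, we have $B(p_t,y_t)\le Y_s$ unless $\mathcal E_s$ fails or $d(b_t)>s^{-1/4}$. By (5) and (6), these exceptions have probability at most $C/s^2+Cs/t^2$, which sums to a constant. ∎

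### Proof of Lemma 4

The case $P=\emptyset$ is trivial. Otherwise, pass to the relaxation, so that $P=[m]$ and $d(b)=r$. Define the myopic regret

$$r_t=t\phi(b_t)-E_t[u_tx_t+(t-1)\phi(b_{t-1})],$$

omitting the last term when $t=1$. For every $y\ge0$, testing $y$ in $\phi(b_{t-1})$ gives

$$E_t[u_tx_t+(t-1)\phi(b_{t-1})]\le t(b_t'y+f(y))-\ell_t(y).\tag{9}$$

(For $t=1$, use $a_1x_1\le b_1$.) Hence $r_t\ge0$. Also $\sum_tEr_t=N\phi(b)-Ev_N$ and $\phi(b)\le b'y^*+f(y^*)$, so it suffices to bound $\sum_tEr_t$ from below.

Define $\tau,y_t,w_t,W_t$ as in the proof of Lemma 2, with horizon $N$ and no safety stock. Let $\ell_t=\mathbf 1\{t>\tau\}\ell_t(y_t)$ and $L=\sum_tE\ell_t$. For $t>\tau$ we have $g(y_t)=b_t$, so $b_{t-1}=b_t+w_t$ and

$$r_t=\ell_t+(t-1)E_tD(b_t,w_t).$$

Fact (F4) with $\eta=\sqrt{\ell_t}$ gives

$$E_t\big[\|a_t\|\,|x_t-\chi_t(y_t)|\big]\le C\sqrt{\ell_t}.\tag{10}$$

(This is trivial if $\sqrt{\ell_t}>\rho/2$. If $\ell_t=0$, let $\eta\downarrow0$.) So $\|E_tw_t\|\le C\sqrt{\ell_t}/t$. Martingale orthogonality and Cauchy–Schwarz then give

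$$E\|W_t\|\le\frac C{\sqrt t}+C\sum_{s>t}\frac{\sqrt{E\ell_s}}s\le C\sqrt{\frac{1+L}t}.$$

For $t>\tau$, Lemma 1(c), (F3), and (10) yield

$$r_t\ge\ell_t+\frac{\kappa-C\sqrt{\ell_t}-C\omega(r+\|W_t\|+1/t)}t.$$

This also holds for $t_0<t\le\tau$. There $r+\|W_t\|\ge d(b_\tau)>\delta$, so the right side is negative once $C$ is large. Summing over $t>t_0$ gives

$$\sum_tEr_t\ge(\kappa-C\omega(r))\log N+L-C\sqrt L-C-C\sum_{t\le N}\frac{\omega\big(\sqrt{(1+L)/t}\big)}t.$$

In the last sum, the terms with $t\ge(1+L)^2$ total at most $\Omega_N$. The others total at most $C+C\log(1+L)$. Since $L-C\sqrt L-C\log(1+L)$ is bounded below, the lemma follows. ∎

### Proof of Lemma 5

*Step 1: $\Sigma$ is nonsingular.* Suppose $q'a\chi(y^*)$ is almost surely constant. If $\chi(y^*)=1$ almost surely, then $g$ is constant on $[0,y^*]$. That would give $He_j=0$ for $j\in P$, which is impossible. So the constant is zero. Then $q'g(y)=0$ for all $y\ge y^*$, so $q'H=0$ and $q=0$. In particular, $\kappa>0$.

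*Step 2: the family.* Take a small $\eta>0$. In this proof, $o(1)$ refers to $\eta\to0$, and $C$ is a constant for $\mu$ that does not depend on $\eta$. Let $y^+=y^*+\eta\iota$ and $y^-=(y^*-\eta\iota)\vee0$. Define the set of marginal customers

$$M=\{\chi(y^-)\ne\chi(y^+)\}.$$

Off $M$, we have $\chi(y)=\chi(y^*)$ for all $y\in[y^-,y^+]$. By (F1), $E[\|a\|\mathbf 1_M]\le C\eta$. The sets $M$ decrease as $\eta\downarrow0$, and $a\neq0$ on $M$, so $\mu(M)=o(1)$. Put

$$\psi=\mathbf 1_{M^c}\big(a\chi(y^*)-E[a\chi(y^*)\mid M^c]\big),\qquad\Gamma=E[\psi\psi']=E[a\chi(y^*)\psi'].$$

Then $E\psi=0$ and $\Gamma=\Sigma+o(1)$, so $\Gamma$ is invertible. For small $\theta$, define

$$d\mu_\theta=(1-\theta'\Gamma^{-1}\psi)\,d\mu.$$

This measure agrees with $\mu$ on $M$, and its mean consumption is

$$g_\theta(y)=g(y)-\theta\qquad\text{for }y\in[y^-,y^+].\tag{11}$$

At the budget $\beta+\eta'\iota_Q$, with $\eta'>0$, the fluid price is $y^*$ and the constraints in $Q$ are strictly slack. By Lemma 1(a), we can take $\eta'$ small and choose a ball $\Theta$ around $\eta'\iota_Q$ on which:

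- $\|\theta\|\le\eta$ and $|\theta'\Gamma^{-1}\psi|\le\eta$;
- $y^{\beta+\theta}$ has support $P$ and lies within $\eta/2$ of $y^*$.

Line (11) and the optimality conditions show that $y_\theta=y^{\beta+\theta}$. They also show that $\mu_\theta$ has Hessian $H(y)$ on the box of radius $\eta/2$ around $y_\theta$. Since $H(\cdot)$ is uniformly continuous on $U$, the constants and the modulus can be chosen independently of $\theta$. Finally, $H(y_\theta)=H+o(1)$, and the consumption covariance under $\mu_\theta$ is $\Sigma+o(1)$. This proves (a).

*Step 3: decisions imply estimates.* Fix the seed and the $s=n-t$ past customers. Then $x_t$ is a function $x(u,a)$ that does not depend on $\theta$. Let $\tilde x$ equal $x$ on $M$ and $\chi(y^*)$ off $M$, and define the statistic

$$\hat\theta=\int a\tilde x\,d\mu-g(y^*).$$

Note that $\|\hat\theta\|\le C\eta$. Discarding the loss incurred off $M$ gives

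$$\ell^\theta_t(y_\theta)\ge\int_M|\Delta(y_\theta)|\,|x-\chi(y_\theta)|\,d\mu=f(y_\theta)-\int\Delta(y_\theta)\tilde x\,d\mu.$$

Let $\phi^P$ and $D^P$ refer to the relaxation under $\mu$, with their arguments restricted to $P$. Weak duality gives $\int u\tilde x\,d\mu\le\phi^P(\beta+\hat\theta)$. The price $y_\theta$ is optimal in the relaxation at $\beta+\theta$. So Lemma 1(c) gives

$$\begin{aligned}\ell_t^\theta(y_\theta)&\ge f(y_\theta)+y_\theta'(\beta+\hat\theta)-\phi^P(\beta+\hat\theta)\\&=D^P(\beta+\theta,\hat\theta-\theta)\ \ge\ \big(\tfrac12-o(1)\big)|\hat\theta-\theta|_P^2.\end{aligned}\tag{12}$$

*Step 4: the van Trees argument.* Let the density $\nu$ be the square of a smooth function with compact support in the given ball, so that it has finite Fisher information. Draw $\theta$ from $\nu$, and let $E$ now average over $\theta$ as well. The joint density of $\theta$ and the past customers is $\nu(\theta)\prod_{i\le s}(1-\theta'\Gamma^{-1}\psi_i)$. For $q\ne0$, its logarithmic derivative in the direction $\Gamma q$ is

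$$J=\frac{q'\Gamma\nabla\nu(\theta)}{\nu(\theta)}-\sum_{i\le s}\frac{q'\psi_i}{1-\theta'\Gamma^{-1}\psi_i}.$$

Given $\theta$, the summands are independent and centered, with variance at most $q'\Gamma q/(1-\eta)$. Integration by parts gives $E[q'(\hat\theta-\theta)J]=q'\Gamma q$. By Cauchy–Schwarz,

$$E(q'(\hat\theta-\theta))^2\ge\frac{(1-\eta)\,q'\Gamma q}{s+C_\nu}.$$

Sum this over the columns $q$ of $H_P^{-1/2}$, padded with zeros. The result is $E|\hat\theta-\theta|_P^2\ge(2\kappa-o(1))/(s+C_\nu)$. With (12), this proves (b) for small $\eta$. ∎

### Proof of Theorem 4

By Proposition 3, it suffices to study $G_n=n\phi(\beta_n)-Ev_n$. Feasibility and the definition of the decision loss give, for every policy,

$$\sum_tE\ell_t(y^\circ)\le G_n.\tag{13}$$

Let $T_j=\min(n,(y_j^\circ)^{-2})$, so that $S_t=\{j:t>T_j\}$. Fix a large $K$; the constants $C$ will not depend on it. Call $t$ *typical* if $t\notin[T_j/K,KT_j]$ for all $j$. The other periods have $\sum1/t=O(\log K)$. In a typical period:

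- each $j\in S_t$ has $y_j^\circ>\sqrt{K/t}$;
- each $j\notin S_t$ has $t<T_j/K$, and so belongs to $Q$.

*Upper bound.* Run Algorithm 1 with $z_{tj}=(T_j\min(t,T_j))^{1/4}$ for $j\in Q$ and $z_{tj}=0$ for $j\in P$. Since $z_{nj}\le\min(\sqrt n,1/y_j^\circ)$, we have $d(c_n)\to0$ and

$$n\phi(\beta_n)-n\phi(c_n)=z_n'y^\circ+nD(\beta_n,-z_n/n)\le C.$$

Steps 1–3 of the proof of Lemma 2 apply with $\varepsilon_t=0$. In particular, (7) gives $G_n\le C\log n$.

For $t>\tau$ we have $\ell_t(y^\circ)=B(y_t,y^\circ)\ge\frac\lambda2\|y_t-y^\circ\|^2$. So by (6) and (13), the variables

$$X_t=\|W_t\|+\mathbf 1\{t>\tau\}\|y_t-y^\circ\|+t^{-1/2}$$

satisfy $\sum_tEX_t^2\le C\log n$.

Take a typical $t>\tau$ and $b\in\{c_t,c_t+w_t\}$. Then $\|y^b-y^\circ\|\le CX_t$. For $j\in S_t$, it follows that $y_j^b\ge\sqrt{K/t}-CX_t$. For $j\notin S_t$, the computation in Step 4 gives $\gamma_{tj}\ge T_j^{1/4}t^{-3/4}/11$. With (5) and $g(y^\circ)\le\beta_n$, this yields

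$$b_j-g_j(y^b)\ge\frac{K^{1/4}}{11\sqrt t}-CX_t.$$

So $t$ is $S_t$-stable except with probability $CtEX_t^2/\sqrt K$. Lines (7) and (8) now give

$$G_n\le\sum_t\frac{\kappa(S_t)}t+\frac{C\log n}{\sqrt K}+o(\log n).$$

*Lower bound.* We may restrict attention to policies with $G_n\le C\log n$, since the others satisfy the bound trivially. Add one unit of each resource, which the policy never touches. This raises the fluid value by at most $C$. It also makes $b_t>0$, so a minimizer $y_t$ of $b_t'y+f(y)$ exists. Define $r_t$ as in the proof of Lemma 4. Then $\sum_tEr_t\le G_n+C$, and (9) gives $r_t\ge\ell_t(y_t)\ge0$.

The function $\ell_t(\cdot)$ is nonnegative and convex, and it is $\lambda$-strongly convex on $U$. Hence

$$\max\{\ell_t(y_t),\ell_t(y^\circ)\}\ge\tfrac\lambda8\min(\|y_t-y^\circ\|,\rho/2)^2.$$

By (13) and Markov's inequality,

$$\sum_t\frac1t\Pr\Big(\|y_t-y^\circ\|>\tfrac12\sqrt{K/t}\Big)\le\frac{C\log n}K+O(\log K).\tag{14}$$

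Now take a large typical $t$ with $\|y_t-y^\circ\|\le\frac12\sqrt{K/t}$, and let $S=S_t$. On $S$ we have $y_{tj}\ge t^{-1/2}$, and therefore $b_{tj}=g_j(y_t)$. Put $w=b_{t-1}-b_t$. Let $h_S=-H_S^{-1}w_S$, with $h=0$ off $S$. Then $\|h\|\le C/t$, so $y_t+h\in U$. Testing this price gives

$$\phi(b_{t-1})\le\phi(b_t)+y_t'w+w'h+B(y_t,y_t+h).$$

By (F2),

$$r_t\ge\ell_t(y_t)+\frac{\frac12E_t|g(y_t)-a_tx_t|_S^2-o(1)}{t-1},$$

where $o(1)\to0$ as $t\to\infty$, uniformly over $n\ge t$ and over policies.

If $\ell_t(y_t)\ge\kappa(S)/t$, then $r_t\ge\kappa(S)/t$. Otherwise, (F4) with $\eta=t^{-1/2}$ and (F3) show that $r_t\ge(\kappa(S)-o(1))/t$. Summing and using (14) gives

$$G_n\ge\sum_t\frac{\kappa(S_t)}t-\frac{C\log n}K-o(\log n).$$

Since $K$ is arbitrary, the two bounds prove the theorem. ∎
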